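# A Short Proof of the Regret Bound for Opponent Exploitation under Utility Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The COX-UCB algorithm of Bernasconi-de-Luca *et al.* [2021] learns to exploit a fixed opponent in a sequential game while keeping the opponent's expected utility between two thresholds. Its main guarantee is a high-probability regret bound of order $\sqrt{T\ln T}$. We give a short proof of this bound, for the same algorithm and with the same constant. The proof uses a best-response inequality, the Azuma–Hoeffding inequality, and convexity. It takes no union bound and never needs the confidence regions to contain the true strategy. One correction to the statement is unavoidable: the benchmark must obey the exploration floor that the algorithm obeys. We show that the statement as printed, whose benchmark ignores the floor, is false. Finally, we show that changing the selection rule gives the claimed rate against the printed benchmark.

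## 1 Introduction

An artificial agent that repeatedly plays against a human may want to win without making the game hopeless or trivial. Bernasconi-de-Luca *et al.* [2021] model this goal by constraining the human's expected utility to an interval. Their algorithm, COX-UCB, estimates the human's strategy and plays optimistically among the strategies that appear safe. To collect data, it also imposes a *floor* on the probability of each of the agent's sequences.

Their regret bound (Theorem 3 of that paper) is derived in several stages. A concentration inequality for multinomial vectors is turned into a coordinatewise one, transferred to game trees through fictitious actions, and combined over information sets into a confidence region. Optimism and two integral comparisons then give the bound. In this paper, we show that these stages can be skipped.

**Original contributions.** Our proof rests on two observations. First, COX-UCB plays a best response to *some* vector close to the empirical estimate. Its regret is therefore controlled by the estimation error on every run, whether or not the confidence region is valid. Second, the resulting bound on the cumulative regret is one weighted sum of errors with *deterministic* weights, and Jensen's inequality controls this sum in one step. We obtain the original bound for every horizon (Theorem 1). The same proof covers $\psi$-COX-UCB, a variant that the original paper evaluates only experimentally.

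This route also avoids two gaps in the original argument, which treats adaptively collected counts as multinomial and uses a fixed-time confidence statement at all times at once. A third gap affects the statement itself. Equation (11) of that paper is justified only for comparators that obey the floor, while the regret is defined without this restriction. **With the unrestricted benchmark, the theorem is false** (Proposition 2), so Theorem 1 uses comparators that obey the floor. We also prove the other possible repair, which keeps the benchmark and changes the selection rule (Theorem 2). The proofs are in Appendices A, B, and C.

**Related works.** The model, the estimator, and the algorithm are due to Bernasconi-de-Luca *et al.* [2021]. The closest later works study other algorithms. Bernasconi *et al.* [2022a] consider hard and soft constraints in tree-form decision problems, and Bernasconi *et al.* [2022b] give a UCB-like method for general safe decision making. We are not aware of another proof of the COX-UCB bound, or of an earlier correction.

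Our tools are standard. The best-response inequality is the one used for $\epsilon$-greedy methods (see, *e.g.*, [Foster and Rakhlin, 2023]). Averaging exponential moments by convexity appears, for instance, in the work of Nemirovski *et al.* [2009]. In a related spirit, Ben Yahmed *et al.* [2026] ask whether LinUCB needs valid confidence sets. Theorem 2 follows the usual optimistic analysis [Abbasi-Yadkori *et al.*, 2011], with an exponential supermartingale in the style of Freedman [1975], and we claim no novelty for that method.

## 2 Preliminaries

**Games in sequence form.** An agent $i$ and a human $j$ play a finite extensive-form game with perfect recall and chance moves. We denote by $Z$ the set of leaves, by $u_i,u_j:Z\to\mathbb R$ the payoffs, and by $\mathcal J$ the set of player $j$'s information sets (infosets). The actions at $J\in\mathcal J$ are $A(J)$. For a node $h$, we write $\sigma_i(h),\sigma_j(h)$ for the players' action sequences leading to $h$, and $p_c(h)$ for the product of the chance probabilities on that path. The sets of all sequences are $\Sigma_i,\Sigma_j$. Each nonempty $\sigma\in\Sigma_j$ ends with an action at a unique infoset, denoted by $J(\sigma)$.

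A sequence-form strategy assigns to each sequence the product of the probabilities of its actions [Von Stengel, 1996]. The strategy sets are $\mathcal X\subseteq[0,1]^{\Sigma_i}$ and $\mathcal Y\subseteq[0,1]^{\Sigma_j}$. The utility matrix $\boldsymbol U_i$ is the matrix of the bilinear form

$$\boldsymbol x^\top\boldsymbol U_i\boldsymbol y=\sum_{z\in Z}\boldsymbol x[\sigma_i(z)]\,p_c(z)\,u_i(z)\,\boldsymbol y[\sigma_j(z)],$$

and $\boldsymbol U_j$ is defined likewise.

**Additional notation.** We let $K:=\|\boldsymbol U_i\|_\infty$ be the largest absolute value of an entry of $\boldsymbol U_i$. We also let $p_c(J):=\sum_{h\in J}p_c(h)$ and $J(z):=J(\sigma_j(z))$. As the original constant requires, we assume that $p_c(J)>0$ and that $J(z)$ is defined at every leaf.¹

**Martingale inequalities.** We use two classical facts. The second is needed only for Theorem 2.

- *Azuma–Hoeffding* [Cesa-Bianchi and Lugosi, 2006, Lemma A.7]. Let $M^t$ be a martingale with $M^0=0$, each of whose increments lies in a predictable interval of length one. Then $\mathbb P(|M^t|>s\sqrt t)\le2e^{-2s^2}$ for all $s\ge0$.
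- *Ville* [1939]. A nonnegative supermartingale that starts at $1$ ever reaches a level $b>0$ with probability at most $1/b$.

¹ A leaf reached without any move of $j$ can be given the summand $1$ in the constant $C$ of Theorem 1. It contributes no estimation error, and the proofs are otherwise unchanged.

## 3 The COX-UCB algorithm and its regret

The game is played $T$ times. At iteration $t$, the agent chooses $\boldsymbol x^t$ on the basis of the past, the human plays a fixed unknown $\boldsymbol y^*\in\mathcal Y$, and the agent observes the human's realized sequence. Let $N^t(\sigma)$ be the number of iterations up to $t$ in which this sequence has $\sigma$ as a prefix, and let

$$\rho^t(J):=\sum_{h\in J}\boldsymbol x^t[\sigma_i(h)]\,p_c(h),\qquad S^t(J):=\sum_{\tau=1}^t\rho^\tau(J).$$

Here $\rho^t(J)\le1$ is the probability of reaching $J$ when $j$ plays so as to reach it. The estimate of $\boldsymbol y^*$ is $\boldsymbol y^t[\sigma]:=N^t(\sigma)/S^t(J(\sigma))$, with $\boldsymbol y^t[\varnothing]:=1$.

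Fix positive numbers $\delta_J$ with sum $\delta<1$, and let $\ell_J:=\ln(3/\delta_J)>1$. The confidence regions are $\mathcal Y^0:=\mathcal Y$ and

$$\mathcal Y^t:=\left\{\boldsymbol y\in\mathcal Y:\ \big|\boldsymbol y[\sigma]-\boldsymbol y^t[\sigma]\big|\le\frac{5\sqrt{t\,\ell_{J(\sigma)}}}{2\,S^t(J(\sigma))}\quad\forall\sigma\ne\varnothing\right\}.\tag{1}$$

Given thresholds $\alpha\le\beta$ and a parameter $\eta\in(0,1)$, define

$$\mathcal X^t:=\{\boldsymbol x\in\mathcal X:\ \alpha\le\boldsymbol x^\top\boldsymbol U_j\boldsymbol y\le\beta\quad\forall\boldsymbol y\in\mathcal Y^{t-1}\},$$

$$\tilde{\mathcal X}^t:=\{\boldsymbol x\in\mathcal X^t:\ \boldsymbol x[\sigma_i(z)]\ge\alpha^t\quad\forall z\in Z\},\qquad\alpha^t:=\eta\,\frac{2\ln^2t+\ln t+1}{\sqrt{\ln t}\,(\ln t+1)^2}.$$

COX-UCB plays

$$\boldsymbol x^t\in\operatorname*{argmax}_{\boldsymbol x\in\tilde{\mathcal X}^t}\ \max_{\boldsymbol y\in\mathcal Y^{t-1}}\boldsymbol x^\top\boldsymbol U_i\boldsymbol y.\tag{2}$$

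The variant $\psi$-COX-UCB instead maximizes $\boldsymbol x^\top\boldsymbol U_i\boldsymbol y^{t-1}$ over $\tilde{\mathcal X}^t$ with probability $\psi$, where $\boldsymbol y^0\in\mathcal Y$ is arbitrary.

**Degenerate cases.** The formula for $\alpha^1$ divides by zero. We set $\alpha^1:=\eta$, although any larger feasible value works in Theorem 1. As the algorithm requires, $\eta$ must be small enough for the floors to be attainable in $\mathcal X$.

The original proof presupposes that the sets in (2) are nonempty. Our proof also allows empty sets, under the following conventions. An empty $\mathcal Y^{t-1}$ is replaced by $\{\boldsymbol y^{t-1}\}$. If $\tilde{\mathcal X}^t$ is empty, the agent plays any strategy in $\mathcal X$ that obeys the floor. An iteration with no comparator contributes zero regret.

**Two benchmarks.** We distinguish

$$\tilde R^T:=\sum_{t=1}^T\max_{\boldsymbol x\in\tilde{\mathcal X}^t}(\boldsymbol x-\boldsymbol x^t)^\top\boldsymbol U_i\boldsymbol y^*,\qquad R^T:=\sum_{t=1}^T\max_{\boldsymbol x\in\mathcal X^t}(\boldsymbol x-\boldsymbol x^t)^\top\boldsymbol U_i\boldsymbol y^*.$$

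The original theorem is printed for $R^T$, but its optimism step applies only to $\tilde R^T$.

**Overview of our results.** Section 4 bounds weighted sums of estimation errors, and Section 5 deduces the bound on $\tilde R^T$. Section 6, which the main proof does not use, deals with $R^T$.

## 4 How to control the estimation error

For $\sigma\neq\varnothing$ and $t\ge1$, define the centered count and its normalized size:

$$M^t(\sigma):=N^t(\sigma)-S^t(J(\sigma))\,\boldsymbol y^*[\sigma],\qquad\xi^t(\sigma):=\frac{|M^t(\sigma)|}{\sqrt t}.$$

The regret depends only on an average of the variables $\xi^t(\sigma)$, so we need not bound all of them simultaneously. The next lemma is the only probabilistic step in the proof of Theorem 1.

**Lemma 1.** *Fix finitely many pairs $(t_k,\sigma_k)$ and deterministic weights $w_k>0$. With probability at least $1-\delta$,*

$$\sum_kw_k\,\xi^{t_k}(\sigma_k)\le\sqrt{\ln(3/\delta)}\,\sum_kw_k.$$

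The same martingales give the original per-iteration safety guarantee. We record it for completeness, although the regret proof does not use it.

**Proposition 1.** *Suppose, as in the original paper, that $\delta_J\le3e^{-4|A(J)|/5}$ for all $J$. Then, for each $t$, with probability at least $1-\delta$ we have $\boldsymbol y^*\in\mathcal Y^t$, and hence $\alpha\le\boldsymbol x^\top\boldsymbol U_j\boldsymbol y^*\le\beta$ for all $\boldsymbol x\in\mathcal X^{t+1}$.*

## 5 How to bound the regret

The floor gives a deterministic lower bound on $S^t(J)$, and this produces the deterministic weights required by Lemma 1. We need only one property of the exploration schedule.

**Lemma 2.** *For all $t\le T$, it holds that $\alpha^t\ge\gamma:=2\eta/\sqrt{4+\ln T}$.*

We also need only one property of the selection rule: if $(\boldsymbol x^t,\hat{\boldsymbol y})$ attains the joint maximum in (2), then $\boldsymbol x^t$ is a best response to $\hat{\boldsymbol y}$ in $\tilde{\mathcal X}^t$. Together, these facts give the main result.

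**Theorem 1.** *For every $T\ge1$, COX-UCB satisfies, with probability at least $1-\delta$,*

$$\tilde R^T\le\frac5{2\eta}\,KC\left(1+2\sqrt{T\ln T}\right),\qquad\text{where}\quad C:=\sum_{z\in Z}\frac{\sqrt{\ln(3/\delta_{J(z)})}}{p_c(J(z))}.$$

*The same holds for $\psi$-COX-UCB, for every $\psi\in[0,1]$.*

The constant $C$ is the one in Appendix C of Bernasconi-de-Luca *et al.* [2021].

## 6 How to handle the unrestricted benchmark

### 6.1 The printed statement fails

The floor forces the agent to play even a dominated action with probability of order $1/\sqrt{\ln t}$. A comparator in $\mathcal X^t$ does not pay this cost.

**Proposition 2.** *There is a zero-sum instance with two actions per player and $K=1$ such that, for every $\eta\le1/5$, the sets in (2) are never empty and every run of COX-UCB satisfies*

$$R^T\ge\frac{2\eta\,T}{\sqrt{4+\ln T}}\qquad\text{for all }T.$$

*Thus, for any constant $C$ independent of $T$, the bound of Theorem 1 with $R^T$ in place of $\tilde R^T$ fails with probability one for all large $T$.*

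### 6.2 A selection rule without the floor

To compete with all of $\mathcal X^t$, we keep these sets as defined in Section 3 and change only the selection rule. A constraint in (1) with $S^t(J(\sigma))=0$ is now read as vacuous. Let

$$\ell:=\ln\frac{2|\Sigma_j|}{\delta},\qquad\lambda:=\min\left\{1,\sqrt{\frac{\ell\ln(T+1)}T}\right\},$$

$$\mathcal B^t:=\left\{\boldsymbol y\in\mathcal Y:\ \big|N^t(\sigma)-S^t(J(\sigma))\,\boldsymbol y[\sigma]\big|\le\lambda S^t(J(\sigma))+\frac\ell\lambda\quad\forall\sigma\ne\varnothing\right\}.$$

The agent plays

$$\boldsymbol x^t\in\operatorname*{argmax}_{\boldsymbol x\in\mathcal X^t}\ \max_{\boldsymbol y\in\mathcal B^{t-1}}\boldsymbol x^\top\boldsymbol U_i\boldsymbol y.\tag{3}$$

If one of these sets is empty, it plays any strategy, chosen in $\mathcal X^t$ when possible. Proposition 1 still applies, since its proof does not depend on the selection rule.

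**Theorem 2.** *Under rule (3), with probability at least $1-\delta$,*

$$R^T\le6\,\|u_i\|_\infty\,|Z|\,\sqrt{\ell\,T\ln(T+1)}.$$

## 7 Conclusions and future directions

The regret bound of COX-UCB follows from forced exploration and best responding, and optimism plays no role in it. This explains why $\psi$-COX-UCB has the same guarantee. In particular, the choice $\psi=1$ attains the bound without solving any bilinear program. Against the unrestricted benchmark, the floor is too expensive, but an optimistic rule without it recovers the rate. We leave open whether rule (2) itself, with the floor removed and the regions (1) unchanged, achieves $R^T=O(\sqrt{T\ln T})$.

# Appendix

- Appendix A proves the concentration results.
- Appendix B proves the main theorem, using only Lemma 1 from Appendix A.
- Appendix C proves the results on the unrestricted benchmark.

## A Proofs omitted from Section 4

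**Proof of Lemma 1.** Given the past and $\boldsymbol x^t$, the increment $N^t(\sigma)-N^{t-1}(\sigma)$ is a Bernoulli variable with mean $\rho^t(J(\sigma))\,\boldsymbol y^*[\sigma]$. Hence $M^t(\sigma)$ is a martingale to which Azuma–Hoeffding applies, and each $\xi=\xi^t(\sigma)$ satisfies

$$\mathbb P(\xi>s)\le2e^{-2s^2},\qquad\text{so that}\qquad\mathbb E\,e^{\xi^2}\le1+\int_1^\infty\frac{2}{v^2}\,dv=3.\tag{4}$$

Normalize the weights to have sum one, and let $\Xi:=\sum_kw_k\,\xi^{t_k}(\sigma_k)$. Convexity of $s\mapsto e^{s^2}$ gives $\mathbb E\,e^{\Xi^2}\le3$. By Markov's inequality, $\mathbb P(\Xi^2>\ln(3/\delta))\le\delta$. $\square$

**Proof of Proposition 1.** The case $t=0$ is trivial. For $t\ge1$, the strategy $\boldsymbol y^*$ violates the constraint for $\sigma$ in (1) only if $\xi^t(\sigma)>\frac52\sqrt{\ell_{J(\sigma)}}$. The hypothesis gives $2|A(J)|\le\frac52\ell_J\le e^{5\ell_J/2}$. By (4), the probability of some violation is at most

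$$\sum_J2|A(J)|\,e^{-25\ell_J/2}\le\sum_Je^{-10\ell_J}\le\delta.\qquad\square$$

## B Proofs omitted from Section 5

**Proof of Lemma 2.** We have $\alpha^1=\eta\ge\gamma$. For $t\ge2$ and $L:=\ln t$,

$$(2L^2+L+1)^2(L+4)-4L(L+1)^4=L^2(4L^2-3L+6)+5L+4>0.$$

Thus $\alpha^t\ge2\eta/\sqrt{4+L}\ge\gamma$. $\square$

**Proof of Theorem 1.** Write $p_z:=p_c(J(z))$, $\ell_z:=\ell_{J(z)}$, and $\xi_z^t:=\xi^t(\sigma_j(z))$. Let $r^t$ be the $t$-th summand of $\tilde R^T$.

*Elementary bounds.* Every node has a leaf below it, so the floor gives $\boldsymbol x^t[\sigma_i(h)]\ge\alpha^t$ for all nodes $h$. Hence $\alpha^tp_z\le\rho^t(J(z))\le1$. Taking $t=1$ shows that $|Z|\le C/\eta$, and Lemma 2 shows that

$$S^t(J(z))\ge\gamma\,p_z\,t\qquad\text{for }t\le T.\tag{5}$$

Every nonzero entry of $\boldsymbol U_i$ has index $(\sigma_i(z),\sigma_j(z))$ for some leaf $z$. So, for all $\boldsymbol x,\boldsymbol x'\in\mathcal X$ and every vector $\boldsymbol v$,

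$$(\boldsymbol x-\boldsymbol x')^\top\boldsymbol U_i\boldsymbol v\le K\sum_{z\in Z}\big|\boldsymbol v[\sigma_j(z)]\big|.\tag{6}$$

In particular, $r^t\le K|Z|\le KC/\eta$. This proves the theorem for $T=1$. It also proves it for $2\le T\le e^4$, where $T\le5\sqrt{T\ln T}$ because the concave function $25\ln T-T$ is positive at both endpoints. From now on, assume $\ln T\ge4$.

*One iteration.* Let $1\le t<T$ and suppose that $\tilde{\mathcal X}^{t+1}$ is nonempty. Under either algorithm, $\boldsymbol x^{t+1}$ maximizes $\boldsymbol x^\top\boldsymbol U_i\hat{\boldsymbol y}$ over $\tilde{\mathcal X}^{t+1}$ for some $\hat{\boldsymbol y}\in\mathcal Y^t\cup\{\boldsymbol y^t\}$. For $\sigma=\sigma_j(z)$, the triangle inequality through $\boldsymbol y^t[\sigma]$, together with (1) and (5), gives

$$\big|\boldsymbol y^*[\sigma]-\hat{\boldsymbol y}[\sigma]\big|\le\frac{|M^t(\sigma)|+\frac52\sqrt{t\,\ell_z}}{S^t(J(z))}\le\frac{\xi_z^t+\frac52\sqrt{\ell_z}}{\gamma\,p_z\sqrt t}.$$

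Since $(\boldsymbol x-\boldsymbol x^{t+1})^\top\boldsymbol U_i\hat{\boldsymbol y}\le0$ for every $\boldsymbol x\in\tilde{\mathcal X}^{t+1}$, inequality (6) yields

$$r^{t+1}\le\max_{\boldsymbol x\in\tilde{\mathcal X}^{t+1}}(\boldsymbol x-\boldsymbol x^{t+1})^\top\boldsymbol U_i(\boldsymbol y^*-\hat{\boldsymbol y})\le\frac K\gamma\sum_{z\in Z}\frac{\xi_z^t+\frac52\sqrt{\ell_z}}{p_z\sqrt t}.\tag{7}$$

This bound on $r^{t+1}$ holds on every run, since $r^{t+1}=0$ when $\tilde{\mathcal X}^{t+1}$ is empty.

*Summing.* Apply Lemma 1 once, with weights $1/(p_z\sqrt t)$ for $1\le t<T$ and $z\in Z$. Since $\ln(3/\delta)\le\ell_z$, summing (7) shows that, with probability at least $1-\delta$,

$$\tilde R^T\le\frac{KC}\eta+\frac{7KC}{2\gamma}\sum_{t=1}^{T-1}\frac1{\sqrt t}\le\frac{7KC\sqrt T}\gamma=\frac{7KC}{2\eta}\sqrt{T(4+\ln T)}\le\frac{5KC}\eta\sqrt{T\ln T}.$$

The second inequality uses $\gamma\le\eta$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$. The last one uses $\ln T\ge4$ and $7\sqrt2<10$. $\square$

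## C Proofs omitted from Section 6

**Proof of Proposition 2.** The agent chooses an action $a$ or $b$. The human then chooses one of two actions without seeing this choice. The agent receives $1$ after $a$ and $0$ after $b$, and $u_j=-u_i$. Take $\alpha=-2$ and $\beta=1$, so that $\mathcal X^t=\mathcal X$ for all $t$.

The human's only infoset is always reached. Thus $\boldsymbol y^t$ is an empirical distribution and belongs to the region (1). Moreover, $\alpha^t\le2\eta/\sqrt{\ln2}<1/2$, so $\tilde{\mathcal X}^t$ is nonempty. The best comparator in $\mathcal X^t$ plays $a$ with probability one. By Lemma 2,

$$R^T=\sum_{t=1}^T\boldsymbol x^t[b]\ge\sum_{t=1}^T\alpha^t\ge\frac{2\eta\,T}{\sqrt{4+\ln T}}.$$

The ratio of the right-hand side to $\sqrt{T\ln T}$ tends to infinity. $\square$

**Proof of Theorem 2.** If $\lambda=1$, then $T\le\ell\ln(T+1)$, and the trivial bound $R^T\le2\|u_i\|_\infty T$ suffices. Assume $\lambda<1$.

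The $t$-th increment of $M^t(\sigma)$ has absolute value at most $1$, conditional mean zero, and conditional variance at most $\rho^t(J(\sigma))$. Since $e^v\le1+v+v^2$ for $|v|\le1$, both processes

$$\exp\big(\pm\lambda M^t(\sigma)-\lambda^2S^t(J(\sigma))\big)$$

are supermartingales. Apply Ville's inequality at level $e^\ell$ to both signs and every $\sigma\neq\varnothing$. With probability at least $1-\delta$, we obtain $\boldsymbol y^*\in\mathcal B^t$ for all $t$. We work on this event.

Consider an iteration with $\mathcal X^t$ nonempty. Let $\hat{\boldsymbol y}$ attain the inner maximum in (3) at $\boldsymbol x^t$, and put $d_z:=|\hat{\boldsymbol y}[\sigma_j(z)]-\boldsymbol y^*[\sigma_j(z)]|$. Since $\boldsymbol y^*\in\mathcal B^{t-1}$, the $t$-th summand of $R^T$ is at most

$$(\boldsymbol x^t)^\top\boldsymbol U_i(\hat{\boldsymbol y}-\boldsymbol y^*)\le\|u_i\|_\infty\sum_{z\in Z}\rho^t(J(z))\,d_z,$$

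where we used $\boldsymbol x^t[\sigma_i(z)]\,p_c(z)\le\rho^t(J(z))$.

Fix $z$ and omit the argument $J(z)$. Both $\hat{\boldsymbol y}$ and $\boldsymbol y^*$ lie in $\mathcal B^{t-1}$, so $S^{t-1}d_z\le2\lambda S^{t-1}+2\ell/\lambda$. Also $2d_z\le2\le2\ell/\lambda$. Adding these inequalities and dividing by $S^{t-1}+2\ge1+S^t$ gives

$$d_z\le2\lambda+\frac{4\ell}{\lambda(1+S^t)}.$$

Finally, $\rho^t/(1+S^t)\le\ln(1+S^t)-\ln(1+S^{t-1})$ and $S^T\le T$. Summing over $t$ and $z$ yields

$$R^T\le\|u_i\|_\infty|Z|\left(2\lambda T+\frac{4\ell}\lambda\ln(T+1)\right)=6\,\|u_i\|_\infty|Z|\sqrt{\ell\,T\ln(T+1)}.\qquad\square$$
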